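\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathscr B}
\newcommand{\W}{\mathcal W^{\alpha,p}}
\newcommand{\Err}{\mathcal E}
\newcommand{\gl}{\gamma_{\mathrm{lin}}}
\newcommand{\nb}[1]{\|#1\|_{\B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\one}{\mathbf 1}

\title{Path-Norm Regularized Shallow ReLU$^s$ Networks in Sobolev Spaces with $p<2$: Exact Risk and the Limits of Local Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case risk of path-norm regularized least squares with wide shallow ReLU$^s$ networks over bounded functions in a ball of $W^{\alpha,p}$, for $d\ge2$, $s\ge1$, $1\le p<2$ and $0<\alpha<s+1+\frac{d-1}{p}$. With the best penalty the risk has exact order $n^{-2\gamma/(2\gamma+d)}$ for an explicit $\gamma<\alpha$. There is no logarithmic factor, and data-dependent tuning does not help. The networks improve on linear estimators if and only if $\alpha p>d-1$, and they never reach the minimax rate. For $d\ge3$ we find the order of the risk at every penalty level. We also prove that minimum-path-norm interpolation is inconsistent for every bounded regression function in every fixed dimension $d\ge3$.
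\end{abstract}

\section{Introduction}

Wide neural networks are controlled through the size of their weights. For one hidden layer with activation $\sigma_s(t)=\max\{0,t\}^s$, the usual measure of size is the path norm, an $\ell_1$ norm over neurons. Penalties of $\ell_1$ type are valued for their local adaptivity. In one variable the path norm leads to locally adaptive regression splines, which attain minimax rates that no linear smoother attains \cite{MG,DJ}.

In several variables, Li, Liu and Shi \cite{LLS} proved that path-norm regularization is minimax, up to a logarithm, over $W^{\alpha,\infty}$ for integers $\alpha$ below
\[
\alpha^*=s+\frac{d+1}2 .
\]
They also gave approximation bounds for $W^{\alpha,p}$ with $1\le p<2$, the spaces that model edges and other localized features. Their statistical theorem does not reach these spaces, which are the ones that require local adaptivity. We therefore ask: \emph{how well does path-norm regularization learn $W^{\alpha,p}$ when $p<2$?}

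The answer is given by an effective smoothness $\gamma$. Put
\[
\Delta=\frac1p-\frac12,\qquad t_0=\min\{d,\alpha p\},\qquad \gl=\alpha-t_0\Delta,
\]
\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}
\gl=\alpha p/2,&\alpha p\le d-1,\\[2pt]
\min\Big\{\alpha-(d-1)\Delta,\ \dfrac{2s+d+1}{2s+2d-t_0}\,\gl\Big\},&\alpha p>d-1.
\end{cases}
\end{equation}
The optimally tuned network behaves as if the target had $\gamma$ derivatives. The best linear estimator behaves as if it had $\gl$. When $\alpha p\ge d$, linear estimators thus lose $\Delta$ derivatives for each of the $d$ coordinates, and the path norm recovers this loss for at most one coordinate. Table~\ref{tab} gives examples.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Class & Linear estimators & Path norm & Minimax\\
\hline
$W^{1,1}$ & $1/3$ & $1/3$ & $1/2$\\
$W^{2,1}$ & $1/2$ & $5/9$ & $2/3$\\
$W^{2,3/2}$ & $5/8$ & $11/17$ & $2/3$\\
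\hline
\end{tabular}
\caption{Exponents of $1/n$ in the squared $L^2$ risk for $d=2$, $s=1$, bounded targets and Gaussian noise.}\label{tab}
\end{table}

\subsection{Related Work}

Parhi and Nowak \cite{PN} proved that norm-regularized shallow ReLU networks are nearly minimax over their own variation ball, where linear estimators are slower. Yang and Zhou \cite{YZ} treated H\"older classes, and \cite{LLS} treated ReLU$^s$ networks with sub-Gaussian noise. The lower bounds that match these rates hold for all estimators, so they cannot detect a loss caused by the penalty. For Besov classes with $p<2$, the gap between linear and minimax rates is classical \cite{DJ}. Nearly minimax rates are known for sparse deep networks \cite{Su} and for deep parallel networks with weight decay \cite{ZW}.

On the approximation side, the Barron space $\B_s$ contains $W^{\alpha^*,2}$ \cite{MSX}, the spaces $W^{s+1+(d-1)/p,p}$ for $1<p<2$ \cite{HT}, and $B^{s+d}_{1,1}$ \cite{LW}. Wang \cite{Wa} found sharp exponents in the width on critical Besov classes contained in $\B_s$. We work below these thresholds, where the norm must grow with the accuracy. For H\"older balls and $s=1$, Maiale \cite{Ma} proved the sharp lower bound in terms of the norm by comparing a packing with the entropy estimate of Siegel and Xu \cite{SX}. We use the same comparison inside one small cube. By itself it does not distinguish $p<2$ from $p=2$. Our additional step shows that the costs of cubes placed along a line add up.

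Minimum-norm kernel interpolation in Sobolev spaces is inconsistent in fixed dimension \cite{RZ,Bu,HHLS}. Noisy interpolation by univariate ReLU networks is analyzed in \cite{JVS}. Yang and Zhou \cite{YZ} asked whether minimum-norm shallow networks are consistent in the multivariate setting. Our Lemma~\ref{lem:spike} is modeled on the statement about norm-bounded overfitting in \cite{HHLS}. The proof is different, since $\B_s$ is not a Hilbert space.

\subsection{Contributions}

\begin{itemize}
\item We find the exact order of norm-controlled $L^2$ approximation of bounded $W^{\alpha,p}$ functions (Theorem~\ref{thm:approx}). The extremal functions are chains of bumps along a segment.
\item We find the exact statistical rate $n^{-2\gamma/(2\gamma+d)}$ (Theorem~\ref{thm:best}) and the dependence of the risk on the penalty (Theorem~\ref{thm:curve}). This identifies $\alpha p=d-1$ as the point where networks start to outperform linear estimators (Proposition~\ref{prop:compare}).
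\item We answer the question of Yang and Zhou in the negative for $d\ge3$ (Theorem~\ref{thm:interp}).
\end{itemize}

Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:approx} and~\ref{sec:gen} state the approximation and statistical results, and Section~\ref{sec:concl} lists what is left open. The appendices contain the notation and the proofs.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$ and $s\ge1$ are integers, $1\le p<2$, $\alpha>0$, and $\Omega$ is the closed unit ball of $\R^d$. Constants may depend on $d,s,\alpha,p$, the truncation level and the law of the noise.

\subsection{Function Spaces}

\paragraph{Barron spaces} Write $\tilde x=(x,1)$, $\Theta=\{\theta\in\R^{d+1}:\|\theta\|_1=1\}$ and $\sigma_0=\one_{(0,\infty)}$. For an integer $k\ge0$, let $\B_k(M)$ be the set of functions
\[
x\mapsto\int_\Theta\sigma_k(\theta\cdot\tilde x)\,d\nu(\theta),\qquad |\nu|(\Theta)\le M,
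\]
on $\R^d$. The Barron norm $\nb g$ of a function on $\Omega$ is the least $M$ for which $g$ is the restriction of a member of $\B_s(M)$. The space $\B_s$ consists of the functions of finite norm. By \cite[Theorem~1]{MSX},
\begin{equation}\label{eq:msx}
\nb g\lesssim\|g\|_{W^{\alpha^*,2}(\R^d)} .
\end{equation}
The class $\Sigma_m^s$ consists of the networks $g=\sum_{j\le m}a_j\sigma_s(\theta_j\cdot\tilde x)$. Their path norm is $\|g\|_{\mathscr P}=\sum_j|a_j|\|\theta_j\|_1^s\ge\nb g$.

Given $x_1,\dots,x_n\in\Omega$, let $\mu_n$ be their empirical measure, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|_n$. We need two estimates of a familiar type, in a form that is uniform in the measure and free of logarithms.

\begin{lemma}[Entropy and sparsification]\label{lem:tools}
\begin{enumerate}
\item[(a)] For every integer $k\ge0$, every probability measure $Q$ on $[-1,1]^d$ and all $M,\varepsilon>0$,
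\[
\log\mathcal N(\varepsilon,\B_k(M),L^2(Q))\le C_{d,k}(M/\varepsilon)^{2d/(2k+d+1)} .
\]
\item[(b)] For $g\in\B_s$ and $m\ge1$ there is a random $g'\in\Sigma_m^s$ with $\|g'\|_{\mathscr P}\le\nb g$, $\E g'(x_i)=g(x_i)$ for all $i$, and $\E\|g'-g\|_n^2\le\epsilon_m\nb g^2$. Here $\epsilon_m=Cm^{-2\alpha^*/d}$ for $m\le n$, and $\epsilon_m=0$ for $m>n$.
\end{enumerate}
\end{lemma}

\paragraph{Sobolev spaces} As in \cite{LLS}, $W^{\alpha,p}$ carries the Slobodeckij norm when $\alpha$ is not an integer. The target class is
\[
\W=\{f:\|f\|_{W^{\alpha,p}(\Omega)}\le1,\ \|f\|_\infty\le1\}.
\]
Suppose $f$ is a sum of disjointly supported signed copies of a fixed smooth bump, with height $A$, width of order $h\le1$ and total volume $V$. Then
\begin{equation}\label{eq:bump}
\|f\|_{W^{a,q}(\R^d)}\lesssim Ah^{-a}V^{1/q}\qquad(a\ge0,\ 1\le q\le2).
\end{equation}
This is immediate for integer $a$ and follows by interpolation otherwise.

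\subsection{Background: Generalization Analysis}

We observe $y_i=f(x_i)+\eta_i$ for $i\le n$, where the $x_i$ are independent with law $\mu$ and $|f|\le1$.

\begin{assumption}[Noise]\label{as:noise}
The $\eta_i$ are i.i.d., centered, sub-Gaussian, of positive variance, and independent of the $x_i$.
\end{assumption}
\begin{assumption}[Sample distribution]\label{as:design}
The measure $\mu$ is uniform on $\Omega$.
\end{assumption}

Both assumptions are in force unless stated otherwise. For $\lambda>0$, the estimator of \cite{LLS} is $\pi_Bf_{m,\lambda}$, where $\pi_B$ truncates at a fixed level $B>1$ and
\[
f_{m,\lambda}\in\operatorname*{argmin}_{g\in\Sigma_m^s}\big\{\|y-g\|_n^2+\lambda\|g\|_{\mathscr P}\big\}.
\]
Minimizers exist by compactness, and our results hold for every measurable choice. Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. We prove the lower bounds for the truncated error
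\[
\Err(g,f)=\int\min\{|g-f|,1\}^2\,d\mu\lesssim\|\pi_Bg-f\|_\mu^2\le\|g-f\|_\mu^2,
\]
so they hold with or without $\pi_B$.

\section{Approximation Results}\label{sec:approx}

The bias of the estimator is governed by the regularization error
\[
\mathcal K(\lambda,f)=\inf_{g\in\B_s}\big\{\|f-g\|_\mu^2+\lambda\nb g\big\}.
\]
Set $\bar\alpha=s+1+(d-1)/p$. By \eqref{eq:gamma}, $\alpha<\bar\alpha$ implies $\gamma<\alpha^*$.

\begin{theorem}[Norm-controlled approximation of Sobolev spaces]\label{thm:approx}
If $\alpha<\bar\alpha$ and $0<\lambda\le1$, then
\[
\sup_{f\in\W}\mathcal K(\lambda,f)\asymp b(\lambda):=\lambda^{2\gamma/(\gamma+\alpha^*)} .
\]
\end{theorem}

The lower bound comes from the following examples.

\begin{lemma}[Hard targets]\label{lem:hard}
For every $\alpha>0$ there is $c_1>0$ with the following property. For each $\delta\in(0,1]$, some smooth $f\in\W$ has $\|f\|_\mu\le\delta$ and
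\[
\Err(g,f)\ge c_1\delta^2\qquad\text{whenever}\qquad\nb g\le c_1\delta^{1-\alpha^*/\gamma}.
\]
\end{lemma}

The target occupies a row of small cubes. A hyperplane transversal to the row meets only a few of them. A hyperplane nearly parallel to the row meets many, but its neuron hardly varies along the row. The cubes therefore cannot share neurons efficiently.

The three expressions in \eqref{eq:gamma} correspond to three shapes: a thick tube of unit length, a tube of unit length that is one bump wide, and a short chain of bumps. The last reduces to a single bump when $\alpha p\ge d$. The lemma also shows that $W^{\alpha,p}$ does not embed in $\B_s$ for any $\alpha<\bar\alpha$.

\section{Generalization Analysis}\label{sec:gen}

The stochastic error at penalty $\lambda$ turns out to be
\[
v(\lambda)=n^{-1}(n\lambda^2)^{-d/(2s+1)},
\]
so $nv(\lambda)$ plays the role of an effective dimension. The functions $b$ and $v$ cross at
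\[
\lambda_n=n^{-(\gamma+\alpha^*)/(2\gamma+d)},\qquad b(\lambda_n)=v(\lambda_n)=r_n:=n^{-2\gamma/(2\gamma+d)} .
\]

\subsection{Upper Bounds for the Generalization Error}

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Let $\mu$ be any probability measure on $\Omega$. For all $m\ge1$, $\lambda>0$ and $g\in\B_s$,
\[
\E\|\pi_Bf_{m,\lambda}-f\|_\mu^2\lesssim\|g-f\|_\mu^2+\lambda\nb g+\epsilon_m\nb g^2+v(\lambda)+n^{-1}.
\]
\end{theorem}

Taking $g=f$ recovers the Barron rate of \cite{LLS} without its logarithm.

\subsection{Matching Lower Bounds}

\begin{theorem}[Risk at every penalty]\label{thm:curve}
Let $\alpha<\bar\alpha$. There are $c_0,n_0>0$ such that, for $m>n\ge n_0$ and $0<\lambda\le1$,
\[
\sup_{f\in\W}\E\|\pi_Bf_{m,\lambda}-f\|_\mu^2\asymp\min\{1,\ b(\lambda)+v(\lambda)\},
\]
provided that $d\ge3$ or $v(\lambda)\le c_0$. If $d=2$ and $v(\lambda)>c_0$, the left side is $\gtrsim(\log n)^{-\alpha^*}$.
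\end{theorem}

The next theorem allows smaller widths and data-dependent tuning. Call $(m,\lambda)$ \emph{admissible} if $m>n$ or $m\ge C_0nv(\lambda)$, where the constant $C_0\ge1$ is fixed in the proof. This says that the width exceeds the effective dimension. The parameter choices in \cite{LLS} are admissible for large $n$.

\begin{theorem}[Exact rate under optimal tuning]\label{thm:best}
Let $d\ge2$.
\begin{enumerate}
\item If $\alpha<\bar\alpha$ and $m\ge n^{d/(2\gamma+d)}$, then $\sup_{f\in\W}\E\|\pi_Bf_{m,\lambda_n}-f\|_\mu^2\lesssim n^{-2\gamma/(2\gamma+d)}$.
\item For every $\alpha>0$ and all large $n$ there is $f\in\W$ such that, with probability at least $1/2$,
\[
\inf_{(m,\lambda)\ \mathrm{admissible}}\|\pi_Bf_{m,\lambda}-f\|_\mu^2\gtrsim n^{-2\gamma/(2\gamma+d)} .
\]
\end{enumerate}
\end{theorem}

Covering arbitrarily small penalties requires ruling out benign overfitting. That part of the proof applies to every target.

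\begin{theorem}[Inconsistency of interpolation]\label{thm:interp}
Fix $\Gamma\ge1$, and let $f$ be measurable with $|f|\le1$. For large $n$, the following holds with probability at least $1/2$. Every network $g$ that interpolates the data, with path norm at most $\Gamma$ times the least possible, satisfies
\[
\Err(g,f)\ge\begin{cases}c,&d\ge3,\\ c\,(\log n)^{-\alpha^*},&d=2.\end{cases}
\]
The constant $c>0$ depends on $\Gamma$ but not on $f$ or $n$.
\end{theorem}

The factor $\Gamma$ covers equivalent norms, including the $\ell_2$ path norm of \cite{YZ}.

\subsection{Comparison with Linear and Minimax Estimators}

An estimator is \emph{linear} if it is linear in $y$ for each design. We say that it \emph{attains index} $a$ if its worst-case risk over $\W$ is $O(n^{-2a/(2a+d)})$. The two benchmarks below are of a classical kind \cite{DJ,Su}. We prove them for our class and design.

\begin{proposition}\label{prop:compare}
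The least worst-case risk of a linear estimator over $\W$ has order $n^{-2\gl/(2\gl+d)}$. Some estimator attains an index larger than $\gamma$, and index $\alpha$ is attainable when $\alpha p>d-1$. Hence, for $\alpha<\bar\alpha$, the best admissible tuning has a faster rate than all linear estimators if and only if $\alpha p>d-1$. For every $\alpha>0$ it misses the minimax rate by a power of $n$.
\end{proposition}

For example, on bounded $W^{1,1}$ functions the networks have the linear rate $n^{-1/(d+1)}$, for every $d\ge2$ and every $s\ge1$.

\section{Conclusion and Discussion}\label{sec:concl}

The generalization theorem of \cite{LLS} extends to $1\le p<2$ with $\alpha$ replaced by $\gamma$, and with no larger index. Three restrictions remain.
\begin{itemize}
\item \textbf{Narrow networks.} For $m\le n$ and $m<C_0nv(\lambda)$, the width acts as a second regularizer. Theorem~\ref{thm:best} does not exclude a gain in that regime.
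\item \textbf{Interpolation in the plane.} For $d=2$ we exclude every polynomial rate, but we do not prove inconsistency. The logarithm comes from close pairs of sample points.
\item \textbf{Other parameters.} For $\alpha\ge\bar\alpha$ we do not claim that the lower bound is sharp. The case $s=0$ is excluded because the proofs differentiate the network once.
\end{itemize}

\appendix
\section{Symbol Table}

\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$\alpha^*$, $\bar\alpha$ & $s+(d+1)/2$ and $s+1+(d-1)/p$\\
$\gamma$, $\gl$ & Effective smoothness for networks and for linear estimators\\
$b(\lambda)$, $v(\lambda)$ & Orders of the bias and of the stochastic error\\
$\Err(g,f)$ & Truncated squared error\\
$\mathcal N(\varepsilon,\cdot,\cdot)$ & Covering number\\
$\kappa$ & $d/(2\alpha^*)$, which lies in $(0,1)$\\
$L_n$ & $1$ if $d\ge3$, and $\log n$ if $d=2$\\
\hline
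\end{tabular}
\end{center}

\section{Proof of Lemma~\ref{lem:tools}}

Part (a) combines the multiscale decomposition of neurons in \cite{Si} with the standard method for covering convex hulls \cite{CKP,SX}. Part (b) uses the moment-matching idea of \cite{BL}.

Let $H_\theta=\{u\in\R^{d+1}:\theta\cdot u>0\}$ and $\one_\theta(x)=\one\{\tilde x\in H_\theta\}$. Let $\bar Q$ be the average of the law of $\tilde x$ under $Q$ and the uniform measure on $\mathbb S^d$. Equip $\Theta$ with the pseudometric $\varrho(\theta,\theta')=\bar Q(H_\theta\triangle H_{\theta'})$.

The sets $H_\theta$ cut $O(N^d)$ subsets out of any $N$ points. For such a family, Haussler's packing lemma bounds every $\delta$-separated subfamily by $O(\delta^{-d})$; see \cite[Lemma~5.14]{Mat}, which extends from counting measures to all probability measures by sampling. Hence $\Theta$ has $2^{-j}$-nets $N_j$ with $|N_j|\lesssim2^{jd}$.

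The spherical part of $\bar Q$ gives $\|\theta-\theta'\|_1\lesssim\varrho(\theta,\theta')$. At points of $[-1,1]^d$ where $\one_{\theta'}\ne\one_{\theta''}$, we have $|\theta'\cdot\tilde x|\le\|\theta'-\theta''\|_1$. So if $\theta,\theta',\theta''$ are within $O(2^{-j})$ of each other, then
\begin{equation}\label{eq:wedge}
\|(\theta\cdot\tilde x)^k(\one_{\theta'}-\one_{\theta''})\|_{L^2(Q)}\lesssim2^{-j(k+1/2)} .
\end{equation}

\begin{proof}[Proof of (a)]
We may take $M=1$ and $\varepsilon<1$, since members of $\B_k(1)$ are bounded by $1$ on the cube. Assign to each point of $N_j$ a nearest parent in $N_{j-1}$. Given $\theta$ and $J$, let $\theta_J\in N_J$ be nearest to $\theta$, with ancestors $\theta_{J-1},\dots,\theta_0$. With $\one_{\theta_{-1}}=0$,
\[
\sigma_k(\theta\cdot\tilde x)=\sum_{j=0}^J(\theta\cdot\tilde x)^k(\one_{\theta_j}-\one_{\theta_{j-1}})+(\theta\cdot\tilde x)^k(\one_\theta-\one_{\theta_J}).
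\]
The $j$th term lies in a space of bounded dimension that depends only on $\theta_j$. Choose orthonormal bases of these spaces. Let $A_j$ be the absolutely convex hull of the resulting unit vectors, whose number is at most $K_j=C2^{jd}$. By \eqref{eq:wedge} and convexity, $\B_k(1)$ lies within $O(2^{-J/2})$ of $C\sum_{j\le J}2^{-j(k+1/2)}A_j$.

Averaging $\ell$ independent random vertices (Maurey's argument) shows that $A_j$ is covered by $\binom{2K_j+\ell}{\ell}$ balls of radius $\ell^{-1/2}$. Fix $i\ge0$ and put
\[
\ell_j=2^{id}\,2^{-(j-i)(2k+1)+|j-i|/2}.
\]
Use $\ell=\lceil\ell_j\rceil$ if $\ell_j\ge1$, and a single ball otherwise. For large $J$, the combined radius is
\[
\lesssim\sum_j2^{-j(k+1/2)}\ell_j^{-1/2}\lesssim2^{-i(2k+d+1)/2}.
\]
The logarithm of the $j$th count is $\lesssim2^{jd}(1+i-j)$ for $j\le i$, and $\lesssim2^{id-(j-i)/2}(1+j-i)$ for $j>i$. These sum to $O(2^{id})$. Choosing $i$ according to $\varepsilon$ proves (a).
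\end{proof}

\begin{proof}[Proof of (b)]
Let $M=\nb g$. By Carath\'eodory's theorem, $g$ agrees on the sample with a network $\sum_{l\le n+1}\pm c_l\sigma_s(\theta_l\cdot\tilde x)$, where $\theta_l\in\Theta$, $c_l\ge0$ and $\sum c_l=M$. This settles $m>n$. For bounded $m$, keep one neuron, chosen with probability $c_l/M$, and give it weight $M$.

In general, take $Q=\mu_n$. Splitting coefficients if necessary, form $O(2^{jd})$ groups of neurons. Each group has one sign, one nearest point $\theta'\in N_j$, and mass at most $M2^{-jd}$. Within a group, consider the vectors $c'\ge0$ with $\sum c_l'q(\theta_l)=\sum c_lq(\theta_l)$ for all polynomials $q$ of degree at most $s$. They form a bounded polytope whose vertices have $O(1)$ nonzero entries.

Replace $c$ by a random vertex with mean $c$, independently across groups. This preserves the mass. It changes the function of the group by
\[
\pm\sum_l(c_l'-c_l)(\theta_l\cdot\tilde x)^s(\one_{\theta_l}-\one_{\theta'}),
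\]
whose norm is $\lesssim M2^{-jd}2^{-j(s+1/2)}$ by \eqref{eq:wedge}. The total variance is $\lesssim M^22^{-2j\alpha^*}$, and $O(2^{jd})$ neurons remain. Take the largest $j$ for which this bound on the width is at most $m$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:hard} and Theorem~\ref{thm:approx}}\label{app:approx}

Fix $\varphi\in C_c^\infty\big((0,\frac1{s+2})\times(0,1)^{d-1}\big)$ with $0\le\varphi\le1$ and $\varphi=1$ on a box $P$ of positive volume. For an integer $R\ge1$ and signs $\xi_I$, put
\[
F_\xi(z)=\sum_{I\in\{0,\dots,R-1\}^d}\xi_I\,\varphi(Rz-I).
\]

\begin{lemma}[Costs add along a line]\label{lem:chain}
There is $c>0$ such that, for each $R$, some $\xi$ has the following property. Let $K\ge1$ be an integer, $0<\rho\le1/(K\sqrt d)$, $0<A\le1$, and
\[
f(x)=A\sum_{l=0}^{K-1}F_\xi(x/\rho-le_1).
\]
If $\nb g\le cAK\rho^{-s}R^{\alpha^*}$, then $\Err(g,f)\ge cA^2K\rho^d$.
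\end{lemma}

\begin{proof}
\emph{Choice of signs.} Let $S=\bigcup_I(I+P)/R$, so that $|S|=|P|$. Define
\[
\operatorname{dist}(G,G')=\frac1{|S|}\int_S\min\{|G-G'|,1\}.
\]
Between two functions $F_\xi$ this is the normalized Hamming distance. By the Gilbert--Varshamov bound, at least $e^{R^d/8}$ of them are more than $1/4$ apart. By Lemma~\ref{lem:tools}(a) with $k=s-1$, the class $\B_{s-1}(c'R^{\alpha^*-1})$ is covered by fewer than $e^{R^d/8}$ balls of radius $1/16$, if $c'$ is a small constant. Hence some $F=F_\xi$ satisfies
\begin{equation}\label{eq:far}
\operatorname{dist}(F,G)>1/16\qquad\text{for all }G\in\B_{s-1}(c'R^{\alpha^*-1}).
\end{equation}

\emph{Dividing the norm among the cubes.} Write $g=\int\sigma_s(w\cdot x+b)\,d\nu(w,b)$ with $|\nu|(\Theta)=M=\nb g$. The cubes $U_l=\rho([0,1]^d+le_1)$ lie in $\Omega$. Let $\Theta_l$ be the set of parameters for which $w\cdot x+b$ has a zero in $U_l$, and put
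\[
M_l=\int_{\Theta_l}|w_1|\,d|\nu|.
\]
The range of $w\cdot x+b$ on $U_l$ is an interval of length $\rho\|w\|_1$. It moves by $\rho w_1$ when $l$ increases by one. So a parameter with $w_1\ne0$ belongs to at most $1+\|w\|_1/|w_1|\le2/|w_1|$ of the sets $\Theta_l$. Therefore $\sum_lM_l\le2M$, and at least half of the cubes have $M_l\le4M/K$.

\emph{The error in one such cube.} Put $g_l(z)=A^{-1}g(\rho(z+le_1))$ and
\[
\mathrm DG(z)=\sum_{k=0}^{s+1}(-1)^k\binom{s+1}kG\Big(z+\frac{ke_1}{(s+2)R}\Big).
\]
For $z\in S$ all these points lie in $[0,1]^d$, and $\mathrm DF(z)=F(z)$. Neurons outside $\Theta_l$ are polynomials of degree at most $s$ on $U_l$, so they do not contribute to $\mathrm Dg_l$ on $S$. A neuron in $\Theta_l$ enters $g_l$ as $A^{-1}\rho^s\sigma_s(w\cdot z+b')$ with $|b'|\le1$. Moreover,
\[
\mathrm D\sigma_s(w\cdot z+b')=sw_1\int_0^{1/R}\omega(u)\,\sigma_{s-1}(w\cdot z+b'+uw_1)\,du
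\]
for a fixed step function $\omega$ with $|\omega|\le2^s$. Thus $\mathrm Dg_l$ agrees on $S$ with a member of $\B_{s-1}(CA^{-1}\rho^sM_l/R)$. This radius is at most $c'R^{\alpha^*-1}$ if $c$ is small. By \eqref{eq:far},
\[
\frac1{16}<\operatorname{dist}(\mathrm DF,\mathrm Dg_l)\le\frac{2^{s+1}}{|P|}\int_{[0,1]^d}\min\{|g_l-F|,1\}.
\]
Jensen's inequality gives $\int_{U_l}\min\{|g-f|,A\}^2\gtrsim A^2\rho^d$. Summing over these cubes proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
By \eqref{eq:gamma}, there is $t\in\{d-1,t_0\}$ with $t\le t_0$ and
\[
\gamma=\alpha^*(\alpha-t\Delta)/a,\qquad a=\min\{\alpha^*,\,s+d-t/2\}.
\]
Define $h\in(0,1]$ by $h^{\alpha-t\Delta}=\delta$, and choose the chain as follows.
\begin{itemize}
\item If $t\le d-1$, take $K=\lceil h^{-t/(d-1)}\rceil$, $\rho=1/(K\sqrt d)$ and $R=\lceil h^{t/(d-1)-1}\rceil$.
\item If $t>d-1$, take $K=\lfloor h^{t-d}\rfloor$, $\rho=h/\sqrt d$ and $R=1$.
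\end{itemize}
In both cases
\[
\rho/R\asymp h,\qquad K\rho^d\asymp h^t,\qquad K\rho^{-s}R^{\alpha^*}\asymp h^{t/2-a}.
\]
Let $A=c''h^{\alpha-t/p}$, which is at most $c''$ because $t\le\alpha p$. For small $c''$, \eqref{eq:bump} shows that the function of Lemma~\ref{lem:chain} lies in $\W$ and has $\|f\|_\mu\le\delta$. Finally, $A^2K\rho^d\asymp\delta^2$ and $AK\rho^{-s}R^{\alpha^*}\asymp\delta h^{-a}=\delta^{1-\alpha^*/\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For the lower bound, apply Lemma~\ref{lem:hard} with $\delta^2=b(\lambda)$. Every $g$ has either $\|g-f\|_\mu^2\ge c_1\delta^2$ or $\lambda\nb g\ge c_1\delta^2$.

For the upper bound, Stein's extension operator extends $f$ to $\R^d$ with $\|f\|_{W^{\alpha,p}}+\|f\|_\infty\lesssim1$. Let $f=\sum_{j\ge0}f_j$ be a Littlewood--Paley decomposition \cite{Tr}. Then
\begin{equation}\label{eq:lp}
\|f_j\|_p\lesssim2^{-j\alpha},\qquad\|f_j\|_\infty\lesssim a_j:=2^{-j(\alpha-t_0/p)},\qquad\|f_j\|_2\lesssim2^{-j\gl}.
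\end{equation}
The second bound is Bernstein's inequality if $t_0=d$, and follows from boundedness otherwise. The third follows from the first two.

Choose convolution operators $S_j$ with real Schwartz kernels $k_j$ such that $S_jf_j=f_j$. Here $\hat k_0$ has compact support, and $k_j=2^{jd}k(2^j\cdot)$ for $j\ge1$, with $\hat k$ supported in an annulus. We have
\begin{equation}\label{eq:two}
\nb{S_ju}\lesssim2^{j\alpha^*}\|u\|_2,\qquad\nb{S_ju}\lesssim2^{j(s+d)}\|u\|_1 .
\end{equation}
The first bound, and the second for $j=0$, follow from \eqref{eq:msx}. The second is contained in the embedding of \cite{LW}, and can be seen directly. Fourier inversion in polar coordinates gives $k(x)=\int_{\mathbb S^{d-1}}G_\omega(\omega\cdot x)\,d\omega$ with uniformly Schwartz profiles $G_\omega$. Taylor's formula on $[-1,1]$ gives
\[
\nb{G(\omega\cdot x)}\lesssim\|G^{(s+1)}\|_1+\max_{i\le s}\|G^{(i)}\|_\infty .
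\]
So every translate of $k_j$ has Barron norm $\lesssim2^{j(s+d)}$, which implies the claim.

Put $\beta=\alpha-(d-1)\Delta$. Split $f_j$ at height $2^{-j(\alpha-(d-1)/p)}$. The small part has $L^2$ norm $\lesssim2^{-j\beta}$, and the large part has $L^1$ norm $\lesssim2^{-j(\beta+(d-1)/2)}$. Hence \eqref{eq:two} gives
\begin{equation}\label{eq:line}
\nb{f_j}\lesssim2^{j(\alpha^*-\beta)}.
\end{equation}

Now let $T_j=\lambda2^{j(s+d)}$ and, for $J\ge0$,
\[
g=\sum_{j<J}f_j+\sum_{j\ge J}S_j\big(f_j\one\{|f_j|>T_j\}\big).
\]
The spectra of the $S_j$ have bounded overlap. Together with \eqref{eq:two}, this yields
\[
\mathcal K(\lambda,f)\lesssim\lambda\sum_{j<J}\nb{f_j}+\sum_{j\ge J}E_j,\qquad
E_j=\int\min\{f_j^2,T_j|f_j|\}\lesssim\min\{T_j,a_j\}^{2-p}2^{-j\alpha p}.
\]
When $\alpha p>d-1$, the first entry of the minimum in \eqref{eq:gamma} is the smaller one exactly when $\alpha>2\Delta(s+d)$. There are four cases.

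\emph{Case 1: $\alpha p\le d-1$.} Take $2^{-J(\gamma+\alpha^*)}\asymp\lambda$. By \eqref{eq:lp} and \eqref{eq:two}, $\nb{f_j}\lesssim2^{j(\alpha^*-\gamma)}$ and $E_j\lesssim2^{-2j\gamma}$. Both contributions are $\lesssim2^{-2J\gamma}\asymp b(\lambda)$.

\emph{Case 2: $\alpha p>d-1$ and $\alpha>2\Delta(s+d)$.} Here $\gamma=\beta<\alpha^*$. Choose $J$ as in Case~1. The first contribution is $\lesssim2^{-2J\beta}$ by \eqref{eq:line}. The numbers $T_j^{2-p}2^{-j\alpha p}$ decrease geometrically, and $T_J\asymp2^{-J(\alpha-(d-1)/p)}$. So the second contribution is also $\lesssim2^{-2J\beta}$.

\emph{Case 3: $\alpha p>d-1$ and $\alpha<2\Delta(s+d)$.} Take $J=0$. The bounds for $E_j$ increase geometrically up to the index $i$ with $T_i\asymp a_i$, and decrease geometrically afterwards. Since $\lambda\asymp2^{-i(\gl+s+d-t_0/2)}$, their sum is $\lesssim2^{-2i\gl}\asymp b(\lambda)$.

\emph{Case 4: $\alpha p>d-1$ and $\alpha=2\Delta(s+d)$.} The condition $\alpha<\bar\alpha$ forces $p>1$, so $\alpha<s+d$. Also $b(\lambda)=\lambda^{2-p}$. The space $W^{\alpha,p}$ equals $B^\alpha_{p,p}$ or $F^\alpha_{p,2}$, so $G=\sup_j2^{j\alpha}|f_j|$ has $\|G\|_p\lesssim1$. Taking $J=0$ and summing two geometric series pointwise,
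\[
\sum_jE_j\le\int\sum_j\min\big\{2^{-2j\alpha}G^2,\ \lambda2^{j(s+d-\alpha)}G\big\}\lesssim\lambda^{2-p}\int G^p .\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:gen}}

Write $\hat f=f_{m,\lambda}$, $v=v(\lambda)$ and $\kappa=d/(2\alpha^*)$. The definition of $v$ is equivalent to each of the identities
\begin{equation}\label{eq:v}
n^{-1/2}\lambda^{-\kappa}=v^{(1-\kappa)/2},\qquad\sqrt v/\lambda=(nv)^{\alpha^*/d}.
\end{equation}
Comparing $\hat f$ with the random network of Lemma~\ref{lem:tools}(b) and averaging, we get, for all $g\in\B_s$,
\begin{equation}\label{eq:basic}
\|y-\hat f\|_n^2+\lambda\nb{\hat f}\le\|y-g\|_n^2+\lambda\nb g+\epsilon_m\nb g^2 .
\end{equation}

We use two standard chaining bounds. Let $\xi_i$ be i.i.d., centered and sub-Gaussian. Let $\mathcal T\subset\R^n$ have $\|\cdot\|_n$-radius at most $\delta$, and suppose $\log\mathcal N(\varepsilon,\mathcal T,\|\cdot\|_n)\lesssim(M/\varepsilon)^{2a}$ for all $\varepsilon>0$, where $0<a<1$. Dudley's inequality \cite[Theorem~8.1.6]{Ve} gives
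\begin{equation}\label{eq:dudley}
\Big\|\sup_{z\in\mathcal T}|\ip\xi z|\Big\|_{\psi_2}\lesssim n^{-1/2}(M^a\delta^{1-a}+\delta).
\end{equation}
If $M=\delta=1$, then $\sup_{z\in\mathcal T\setminus\{0\}}\sqrt n\,|\ip\xi z|/\|z\|_n^{1-a}$ has sub-Gaussian tails, uniformly in $n$ \cite[Lemma~8.4]{vdG}.

\subsection*{Proof of Theorem~\ref{thm:oracle}}

Condition on the design and apply the last bound to $\B_s(1)$, using Lemma~\ref{lem:tools}(a). By homogeneity, \eqref{eq:v} and Young's inequality, every $g\in\B_s$ satisfies
\[
|\ip\eta g|\le Z_0n^{-1/2}\|g\|_n^{1-\kappa}\nb g^\kappa\le\tfrac18\big(\|g\|_n^2+\lambda\nb g\big)+Zv .
\]
Here $Z_0$ is sub-Gaussian and $Z=CZ_0^{2/(1-\kappa)}$. Thus $\E Z\lesssim1$, and $Z$ does not depend on $m$ or $\lambda$. Expand the squares in \eqref{eq:basic} and apply this estimate to $\hat f-g$. The result is
\begin{equation}\label{eq:emp}
\|\hat f-f\|_n^2+\lambda\nb{\hat f}\le3\big(\|g-f\|_n^2+\lambda\nb g\big)+2\epsilon_m\nb g^2+4Zv .
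\end{equation}

To pass to $\mu$, let $\ell_g=(\pi_Bg-f)^2$ and $\bar v=v+1/n$. Introduce a ghost sample and write $\mu_n'-3\mu_n=2(\mu_n'-\mu_n)-(\mu_n'+\mu_n)$. Symmetrization with Rademacher signs $\xi_i$ gives
\begin{equation}\label{eq:sym}
\E\sup_g\{\mu\ell_g-3\mu_n\ell_g-2\lambda\nb g\}\le2\,\E\sup_g\{2\ip\xi{\ell_g}-\mu_n\ell_g-\lambda\nb g\}.
\end{equation}
Let $W_k$ be the supremum of $|\ip\xi{\ell_g}|$ over $\mu_n\ell_g+\lambda\nb g\le2^k\bar v$. The loss is bounded and Lipschitz in $g$, and $\|\ell_g\|_n^2\lesssim\mu_n\ell_g$. So \eqref{eq:dudley} and \eqref{eq:v} give $\|W_k\|_{\psi_2}\lesssim2^{k(1+\kappa)/2}\bar v$. The supremum on the right of \eqref{eq:sym} is at most
\[
2W_0+\sum_{k\ge1}(2W_k-2^{k-1}\bar v)_+ ,
\]
whose mean is $O(\bar v)$ because $\kappa<1$. Since $\mu_n\ell_{\hat f}\le\|\hat f-f\|_n^2$, the theorem follows from \eqref{eq:emp} and \eqref{eq:sym}.\qed

\subsection*{Proof of Theorem~\ref{thm:interp}}

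Recall that $L_n=1$ for $d\ge3$ and $L_n=\log n$ for $d=2$.

\begin{lemma}[Cost of interpolation]\label{lem:cost}
For large $n$, with probability at least $0.9$, some $g$ interpolates the data and has $\nb g\lesssim(nL_n)^{\alpha^*/d}$.
\end{lemma}

\begin{proof}
Let $h=(nL_n)^{-1/d}$ and $J_i=\{j\ne i:|x_j-x_i|<h\}$. Fix $\chi\in C_c^\infty(\{|z|<1/2\})$ with $\chi(0)=1$, and set
\[
\chi_i(x)=\chi\Big(\frac{x-x_i}h\Big)\prod_{j\in J_i}\frac{(x-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2},\qquad g=\sum_iy_i\chi_i .
\]
Then $\chi_i(x_j)=\one\{i=j\}$, so $g$ interpolates. In the variable $(x-x_i)/h$, the $j$th factor is affine, with $C^k$ norm $\lesssim h/|x_i-x_j|$ on the unit ball. The support of $\chi_i$ meets at most $1+|J_i|\le2^{|J_i|}$ of the supports. So for $k=0$ and $k=\lceil\alpha^*\rceil$,
\[
\|g\|_{W^{k,2}}^2\lesssim h^{-2k}Y,\qquad Y=h^d\sum_iy_i^2\prod_{j\in J_i}\frac{Ch^2}{|x_i-x_j|^2}.
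\]
By the interpolation inequality for Sobolev norms and \eqref{eq:msx}, $\nb g\lesssim h^{-\alpha^*}\sqrt Y$.

The event $\mathcal D$ that all mutual distances are at least $n^{-2}$ has probability at least $1-n^{2-2d}$. Condition on $(x_i,y_i)$ in the $i$th term and use the independence of the other points. This gives
\[
\E[Y\one_{\mathcal D}]\lesssim nh^d\Big(1+C\int_{n^{-2}\le|z|<h}\frac{h^2}{|z|^2}\,dz\Big)^{n-1}\le nh^de^{C'nh^dL_n}\lesssim1 .
\]
Markov's inequality finishes the proof.
\end{proof}

The next lemma says that this much norm does not suffice to fit the noise with narrow spikes.

\begin{lemma}[Overfitting has a cost]\label{lem:spike}
Fix $\tau,C_1>0$. For large $n$, with probability at least $0.9$, every $g$ satisfying
\[
\nb g\le M:=C_1(nL_n)^{\alpha^*/d},\qquad\|y-g\|_n^2\le\|\eta\|_n^2-\tau
\]
has $\Err(g,f)\ge cL_n^{-\alpha^*}$. The constant $c>0$ may depend on $\tau$ and $C_1$.
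\end{lemma}

\begin{proof}
Put $e=g-f$. For real $a,a'$ and $T>0$,
\[
a^2-(a-a')^2\le2a\,\pi_Ta'+a^2\one\{|a|>T\}.
\]
Choose a constant $T\ge1$ such that $\frac1n\sum_i\eta_i^2\one\{|\eta_i|>T\}\le\tau/2$ outside an event of probability $1/30$. Off that event, every $g$ as in the statement has
\begin{equation}\label{eq:corr}
\ip\eta{\pi_Te}\ge\tau/4 .
\end{equation}

We compare $e(x_i)$ with values at nearby points. Let $r=\zeta n^{-1/d}L_n^{-\alpha^*/d}$, where $\zeta\le1/2$ will be a small constant. For $z\in\Omega$, put $x_i^z=x_i+r(z-x_i)\in\Omega$ and
\[
V_z=\sup_{g\in\B_s(M)}\Big|\frac1n\sum_i\eta_i\,\pi_T\big(e(x_i)-e(x_i^z)\big)\Big|.
\]
If $g$ has representing measure $\nu$, then $G_k=\int s\theta_k\sigma_{s-1}(\theta\cdot\tilde x)\,d\nu$ lies in $\B_{s-1}(sM)$. Integrating each neuron along a segment gives
\[
g(x_i^z)-g(x_i)=\int_0^r\sum_{k=1}^d(z-x_i)_k\,G_k\big(x_i+u(z-x_i)\big)\,du .
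\]
Let $Q$ be the law of $x_i+u(z-x_i)$ when $i$ and $u\in[0,r]$ are uniform. The right side is linear in $(G_k)$, with $\|\cdot\|_n$-norm at most $2r\sum_k\|G_k\|_{L^2(Q)}$.

Apply Lemma~\ref{lem:tools}(a) with order $s-1$ and this $Q$. Subtracting a fixed vector and truncating do not increase covering numbers. So the vectors defining $V_z$ have entropy $\lesssim(rM/\varepsilon)^{2a}$, where $a=d/(2\alpha^*-2)<1$. Since $(rM)^a=(C_1\zeta)^a\sqrt n$, \eqref{eq:dudley} gives
\[
\E V_z\lesssim T\big((C_1\zeta)^a+n^{-1/2}\big).
\]
Fix $\zeta$ so that, for large $n$, $\int V_z\,d\mu(z)\le\tau/8$ outside an event of probability $1/30$.

When $z$ has law $\mu$, the point $x_i^z$ has $\mu$-density $r^{-d}\one\{|x-(1-r)x_i|\le r\}$. Set
\[
w(x)=\frac1{nr^d}\sum_i|\eta_i|\,\one\{|x-(1-r)x_i|\le r\}.
\]
Then $\E w(x)^2\lesssim1+(nr^d)^{-1}$. So $\|w\|_\mu^2\lesssim L_n^{\alpha^*}$ outside an event of probability $1/30$. Finally, $|\pi_Ta-\pi_T(a-a')|\le2T\min\{|a'|,1\}$. Insert this in \eqref{eq:corr} and integrate over $z$:
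\[
\frac\tau4\le\int V_z\,d\mu(z)+2T\int w\min\{|e|,1\}\,d\mu\le\frac\tau8+2T\|w\|_\mu\,\Err(g,f)^{1/2}.\qedhere
\]
\end{proof}

By Lemmas~\ref{lem:cost} and~\ref{lem:tools}(b), the networks in Theorem~\ref{thm:interp} have $\nb g\lesssim\Gamma(nL_n)^{\alpha^*/d}$ with probability at least $0.9$. With probability tending to one, $\|\eta\|_n^2\ge\tau:=\E\eta_1^2/2$. Lemma~\ref{lem:spike} now proves the theorem.\qed

\subsection*{Proofs of Theorems~\ref{thm:curve} and~\ref{thm:best}}

The upper bounds follow from Theorems~\ref{thm:approx} and~\ref{thm:oracle}. For Theorem~\ref{thm:curve}, note that $\epsilon_m=0$, that $b(\lambda)+v(\lambda)\ge r_n\ge1/n$, and that the risk is at most $(B+1)^2$. For Theorem~\ref{thm:best}, the comparator has $\nb g\lesssim r_n/\lambda_n$, while $\epsilon_m\lesssim\lambda_n^2/r_n$ by \eqref{eq:v}. We prove the lower bounds in five steps.

\subsubsection*{Step 1: An a priori bound}
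Suppose $\|f\|_\mu\le\delta$. Apply \eqref{eq:emp} with $g=0$, and apply Markov's inequality to $\|f\|_n^2$ and $Z$. There is a constant $C_2$ such that, with probability at least $0.9$,
\begin{equation}\label{eq:apriori}
\|\hat f-f\|_n^2+\lambda\nb{\hat f}\le C_2\max\{\delta^2,v(\lambda)\}\qquad\text{for all }m,\lambda .
\end{equation}

\subsubsection*{Step 2: A cheap function correlated with the noise}
For $R$ a power of two with $R^d\le n$, let $\varphi_I(x)=\varphi(\sqrt dRx-I)$ for $I\in\{0,\dots,R-1\}^d$, with $\varphi$ from Appendix~\ref{app:approx}. Put
\[
\phi_R=\sum_I\operatorname{sign}(\ip\eta{\varphi_I})\,\varphi_I,\qquad Y_R=\ip\eta{\phi_R}=\sum_I|\ip\eta{\varphi_I}| .
\]
Then $|\phi_R|\le1$, and $\nb{\phi_R}\lesssim R^{\alpha^*}$ by \eqref{eq:msx} and \eqref{eq:bump}.

The sum $X=\sum_i\eta_i\varphi_I(x_i)$ has $\E X^2\asymp nR^{-d}$ and $\E X^4\lesssim(nR^{-d})^2$. H\"older's inequality gives $\E|X|\gtrsim(nR^{-d})^{1/2}$, so $\E Y_R\gtrsim(R^d/n)^{1/2}$. Replacing one observation changes $Y_R$ by at most $(|\eta_i|+|\eta_i'|)/n$. Hence $\operatorname{Var}Y_R\lesssim1/n$ by the Efron--Stein inequality, and $\mathbb P(Y_R<\frac12\E Y_R)\lesssim R^{-d}$. For a large constant $R_0$, with probability at least $0.95$, we therefore have $Y_R\gtrsim(R^d/n)^{1/2}$ for all such $R\ge R_0$.

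Let $v\le1$, and take the largest $R$ with $R^d\le\zeta nv$, where $\zeta\le1$. If $R\ge R_0$, then $Y_R\gtrsim\sqrt{\zeta v}$. On the other hand, $\lambda\nb{\phi_R}\lesssim\zeta^{\alpha^*/d}\sqrt v$ by \eqref{eq:v}. Since $\alpha^*/d>1/2$, a small constant $\zeta$ gives constants $c_2\le1$ and $N_0\ge1$ with the following property. On the event above, whenever $N_0/n\le v\le1$, the number $t=c_2\sqrt v$ and the function $\psi=t\phi_R$ satisfy
\begin{equation}\label{eq:test}
|\psi|\le t,\qquad\ip\eta\psi\ge2t^2,\qquad\lambda\nb\psi\le t^2 .
\end{equation}
For admissible pairs, \eqref{eq:v} gives $\epsilon_m\lesssim C_0^{-1/\kappa}\lambda^2/v$. We now fix $C_0$ so large that
\begin{equation}\label{eq:adm}
\epsilon_m\big((C_2+1)v/\lambda\big)^2\le t^2 .
\end{equation}

\subsubsection*{Step 3: Moderately small penalties}
Let $(m,\lambda)$ be admissible with $\max\{\delta^2,N_0/n\}\le v\le c_0$, where $c_0\le1$ is chosen below. Put $e=\hat f-f$. Apply \eqref{eq:basic} with $g=\hat f+\psi$, and use \eqref{eq:apriori}--\eqref{eq:adm}. This gives $2\ip{\eta-e}\psi\le3t^2$. Hence $\ip e\psi\ge t^2/2$ and
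\[
\mu_n|e|\ge t/2 .
\]

To pass to $\mu$, choose $u=2^{-j}c_0$ with $u/2<v\le u$, and put
\[
T_u=4C_2\sqrt u/c_2,\qquad M_u=C_2\sqrt u\,(nu)^{\alpha^*/d}.
\]
By \eqref{eq:apriori} and \eqref{eq:v}, $\nb{\hat f}\le M_u$ and
\[
\mu_n\min\{|e|,T_u\}\ge\mu_n|e|-\|e\|_n^2/T_u\ge t/4\ge c_2\sqrt u/6 .
\]
Symmetrization and \eqref{eq:dudley} show that, for $u\ge1/n$,
\[
\E\sup_{\nb g\le M_u}\big|(\mu_n-\mu)\min\{|g-f|,T_u\}\big|\lesssim n^{-1/2}(M_u^\kappa T_u^{1-\kappa}+T_u)\lesssim u .
\]
So this supremum exceeds $c_2\sqrt u/12$ with probability $O(\sqrt u)$. Fix $c_0$ so that these probabilities sum over $j\ge0$ to at most $0.05$, and so that $T_{c_0}\le1$. Off the exceptional events, $\mu\min\{|e|,1\}\ge c_2\sqrt u/12$. Therefore
\begin{equation}\label{eq:var}
\Err(\hat f,f)\gtrsim v(\lambda),
\end{equation}
simultaneously for all pairs considered in this step.

\subsubsection*{Step 4: Very small penalties}
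Assume $\delta^2\le r_n$, and let $(m,\lambda)$ be admissible with $v(\lambda)>c_0$. Let $\lambda'>\lambda$ solve $v(\lambda')=c_0$. Then $(m,\lambda')$ is admissible too. Take $\psi$ and $t=c_2\sqrt{c_0}$ from Step~2 for $\lambda'$. By \eqref{eq:test}, $\|\eta-\psi\|_n^2\le\|\eta\|_n^2-3t^2$. So \eqref{eq:basic} with $g=\psi$ gives
\[
\|y-\hat f\|_n^2\le\|y-\psi\|_n^2+2t^2\le\|\eta\|_n^2-t^2+2\|f\|_n\|\eta\|_n+\|f\|_n^2 .
\]
Since $r_n\to0$, for large $n$ the last two terms sum to at most $t^2/2$ with probability at least $0.95$.

If $m\le n$, admissibility forces $v\le1$, and then \eqref{eq:apriori} and \eqref{eq:v} give $\nb{\hat f}\le C_2n^{\alpha^*/d}$. If $m>n$, then \eqref{eq:basic} with the interpolant of Lemma~\ref{lem:cost} gives $\nb{\hat f}\lesssim(nL_n)^{\alpha^*/d}$. In both cases Lemma~\ref{lem:spike} with $\tau=t^2/2$ yields
\begin{equation}\label{eq:over}
\Err(\hat f,f)\gtrsim L_n^{-\alpha^*}.
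\end{equation}
The exceptional events in Steps 1--4 do not depend on $(m,\lambda)$. Their total probability is at most $0.45$.

\subsubsection*{Step 5: Combining the estimates}
Let $\Lambda=\max\{1,C_2/c_1\}$. Take $f$ from Lemma~\ref{lem:hard} for a given $\delta$. If
\begin{equation}\label{eq:large}
v(\lambda)\le\delta^2\qquad\text{and}\qquad\lambda\ge\Lambda\delta^{1+\alpha^*/\gamma},
\end{equation}
then \eqref{eq:apriori} gives $\nb{\hat f}\le c_1\delta^{1-\alpha^*/\gamma}$, and hence $\Err(\hat f,f)\ge c_1\delta^2$.

For Theorem~\ref{thm:best}, choose $\delta^2=v(\Lambda\lambda_n)$. Then $\delta^2\asymp r_n$ and $\delta^2\le r_n$, so $\delta^{1+\alpha^*/\gamma}\le\lambda_n$. Every $\lambda\ge\Lambda\lambda_n$ satisfies \eqref{eq:large}. Every smaller $\lambda$ has $v(\lambda)\ge\delta^2\ge N_0/n$ for large $n$, so \eqref{eq:var} or \eqref{eq:over} applies. In all cases $\Err(\hat f,f)\gtrsim r_n$.

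For Theorem~\ref{thm:curve}, define $\delta$ by $\lambda=\Lambda\delta^{1+\alpha^*/\gamma}$, so that $\delta^2\asymp b(\lambda)$. If $v(\lambda)\le\delta^2$, then \eqref{eq:large} holds and the risk is $\gtrsim\delta^2\gtrsim b(\lambda)+v(\lambda)$. Otherwise $v(\lambda)\gtrsim b(\lambda)+v(\lambda)\ge r_n$, so $v(\lambda)\ge N_0/n$ for large $n$. Apply Steps 1--4 to the target $f=0$, with $\delta=0$. Then \eqref{eq:var} or \eqref{eq:over} gives the claim.\qed

\subsection*{Proof of Proposition~\ref{prop:compare}}

Let $R=\lceil n^{1/(2\gl+d)}\rceil$. By \eqref{eq:lp}, $\W$ is bounded in $B^{\gl}_{2,\infty}$. Piecewise polynomials of degree $\lceil\alpha\rceil$ on a grid of side $1/R$ therefore approximate it with squared error $O(R^{-2\gl})$. Take an $L^2(\mu)$-orthonormal basis $(q_k)$ of that space. The linear estimator $\sum_k\ip y{q_k}q_k$ has variance $O(R^d/n)$, so it attains index $\gl$.

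For the converse, use the bumps $\varphi_I$ of Step~2 with this $R$, and draw $f=\sum_Ia_I\varphi_I$ at random. Choose $\lceil R^{d-t_0}\rceil$ indices uniformly. On them let $a_I=\pm cR^{t_0/p-\alpha}$ with independent fair signs, and let $a_I=0$ elsewhere. By \eqref{eq:bump}, $f\in\W$ for small $c$. The $a_I$ are centered and uncorrelated, with variance $\omega\asymp R^{-2\gl}$. Given the design, the best linear predictor of $a_I$ from $y$ has mean squared error
\[
\Big(\omega^{-1}+\sum_i\varphi_I(x_i)^2/\E\eta_1^2\Big)^{-1}.
\]
By Jensen's inequality its mean is $\gtrsim(\omega^{-1}+nR^{-d})^{-1}\gtrsim\omega$. Bessel's inequality now shows that every linear estimator has average risk $\gtrsim\omega$.

Finally, let $q\in[p,2)$ and $a=\alpha p/q$. By \eqref{eq:lp}, $\W$ is bounded in $B^a_{q,\infty}$. If $a>d(1/q-1/2)$, a bounded subset of this space has $L^2(\Omega)$ entropy $O(\varepsilon^{-d/a})$ \cite[Section~3.3]{ET}. Least squares over an $\varepsilon$-net contained in $\W$ has risk $O(\varepsilon^2+\varepsilon^{-d/a}/n)$, so index $a$ is attainable. If $\alpha p>d-1$, we may take $q=p$, which gives $a=\alpha>\gamma$. Otherwise any $q$ close enough to $2$ is allowed, and $a>\alpha p/2=\gamma$.

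By \eqref{eq:gamma}, $\gamma>\gl$ exactly when $\alpha p>d-1$, and $\gamma=\gl$ otherwise. Theorem~\ref{thm:best} gives the remaining assertions.\qed

\end{document}
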